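# Latent Factor Modeling with Endogenously Missing Observations: A Sharp Threshold for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how endogenous the missing pattern of a large factor model can be before normal inference on the imputed values breaks down. The pattern may react, through an unknown rule, to the loadings, the factors and the past outcomes of all units. We attach two Fisher informations to the rule. One measures sensitivity to the latent variables at fixed outcomes, and the other sensitivity to the outcomes at fixed latent variables. Let $\kappa$ be the *smaller* of the two and let $n=\min(N,T)$. The error of likelihood-based imputation is Gaussian, with its textbook standard error, up to a remainder of order $(\log(N+T)+\sqrt\kappa)/n$. The usual confidence intervals for counterfactual outcomes are therefore valid whenever $\kappa=o(n)$, without a propensity model or positivity. The term $\sqrt\kappa/n$ cannot be improved by any estimator. When $\kappa$ is of order $n$, no estimator has a centered normal limit at the usual rate for all such rules.

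## 1 Introduction

Entries of large panels are often missing because of what happened earlier in the panel. A stock is delisted after a run of losses. A worker enters a training program after a fall in earnings (Ashenfelter, 1978), and her untreated earnings are then no longer seen. A trading strategy is published once its returns look significant. Each decision reacts to past outcomes, and the decision maker may also know the unit's latent type.

Xiong and Pelger (2023) give an inferential theory for imputing such entries with a latent factor model, and use it to test treatment effects. Their missing pattern may depend on the loadings, but it must be independent of the factors and the errors. This excludes all three examples. We ask how much of that independence is needed.

The answer is a threshold. We describe the unknown observation rule by two Fisher informations, $\kappa_\theta$ for the latent variables and $\kappa_Y$ for the outcomes. Theorem 2 shows that endogeneity distorts the distribution of an imputed value by at most a multiple of
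$$\sqrt{\min(\kappa_\theta,\kappa_Y)}\,/\,n .$$
The standard error is of order $n^{-1/2}$, so it suffices that *one* of the two informations is $o(n)$. The other may be infinite, and the researcher need not know which is which. A single confidence interval thus covers arbitrary selection on loadings and factors, arbitrary feedback from past outcomes, and rules that are arbitrary in one channel and smooth in the other.

Theorem 3 is the converse. It constructs two models that generate the same data, have both informations at most $\kappa$, and have treatment effects that differ by order $\sqrt\kappa/n$.

Our work relates to three literatures. The first studies inference for factor models with missing entries. Jin, Miao and Su (2021) and Huang and Gu (2026) treat random sampling. Bai and Ng (2021) and Yan and Wainwright (2024) treat block and staggered designs. Su and Wang (2025) analyze least squares under general patterns, and Lei and Ross (2023) study short panels. These papers, like Athey et al. (2021), take the pattern to be strictly exogenous with respect to the errors. That is the case $\kappa_Y=0$, for which we claim no novelty.

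The second literature allows feedback. Arkhangelsky and Hirshberg (2023) analyze synthetic control under selection on unobservables and past outcomes, for average effects with one adoption date and independent units. Wang and Xu (2026) obtain reweighting estimators of average effects under staggered adoption and positivity. Zhang (2026) studies dynamic selection in a nonparametric panel. Czarnowske and Stammann (2026) correct feedback bias in models with additive fixed effects, and Dwivedi et al. (2022) study counterfactuals in sequentially randomized experiments. Here the rule can be deterministic and can pool all units, and the target can be a single entry. To our knowledge, neither the bound by the smaller information nor a matching impossibility result was known.

The third literature concerns adaptive sampling, under which least squares need not be asymptotically normal (Lai and Wei, 1982). Rules that depend only on observed data drop out of the posterior (Rubin, 1976). Woodroofe (1989) combined this fact with Stein's identity to obtain coverage on average over the parameter, and Du, Nair and Janson (2025) prove related Bernstein–von Mises theorems. One half of our proof uses Woodroofe's idea. The other half uses Fisher's (1934) idea of conditioning on residuals. Our model has $r(N+T)$ parameters, is not convex and is identified only up to rotation, and our rule is not ignorable. One deterministic expansion, Lemma 5, handles both halves.

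The generality in the pattern has a cost elsewhere. Unlike Xiong and Pelger, we assume bounded loadings and factors, errors that are independent across units, and an error likelihood that is known or can be estimated.

Section 2 presents the model and the estimator, and Section 3 the assumptions. Section 4 gives the asymptotic results, which Section 5 applies to treatment effects. Section 6 contains the lower bound and Section 7 the feasible implementation. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

The $N\times T$ panel follows
$$Y_{it}=C_{it}+e_{it},\qquad C_{it}=\Lambda_i^\top F_t,$$
with a known, fixed number $r$ of factors. The latent variables $\theta=(\Lambda,F)$ are independent of $e$. Their distribution is unknown and may be a point mass. We observe $Y_{it}$ when $W_{it}=1$, and $\mathcal D$ denotes $W$ together with the observed outcomes. Throughout,
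$$n=\min(N,T),\qquad \varepsilon^2=\log(N+T)/n .$$

The target is $\langle A,C\rangle=\sum_{i,t}A_{it}C_{it}$, where $\sum_{i,t}|A_{it}|\le1$. The weights $A$ may depend on $W$. Single entries and averages over treated units or periods are special cases.

### 2.2 Missing Observations

Let $H_{t-1}$ consist of the first $t-1$ columns of $W$ and the outcomes observed in them.

**Assumption 1 (Observation rule).** Given $\theta$, the complete panel $Y$ and the earlier columns of $W$, the column $W_t$ is drawn with probabilities $m_t(\,\cdot\mid\theta,H_{t-1})$.

The rule may use anything except errors that have not yet been observed. Write $m=\prod_t m_t(W_t\mid\theta,H_{t-1})$.

For a fixed $q\in(0,1]$, let $\mathcal Q$ be the event that
$$\sum_t W_{it}W_{jt}\ge qT\ \text{ for all } i,j,\qquad \sum_iW_{it}\ge qN\ \text{ for all } t.$$
This is the overlap used by Xiong and Pelger. It concerns the realized pattern and can be checked in the data.

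We measure the sensitivity of the rule with two sets of scores. If $\theta$ has a density $\pi$, let
$$\rho_i=\frac{\partial\log(\pi m)}{\partial\Lambda_i},\qquad \rho_t=\frac{\partial\log(\pi m)}{\partial F_t}.$$
These move the latent variables and keep the outcomes fixed. The scores
$$\chi_i=\sum_tF_t\frac{\partial\log m}{\partial Y_{it}},\qquad \chi_t=\sum_i\Lambda_i\frac{\partial\log m}{\partial Y_{it}}$$
move the outcomes as a change in $\Lambda_i$ or $F_t$ would, and keep the latent variables fixed. With $k$ ranging over all units and periods, define
$$\kappa_\theta=\mathbb E\sum_k\omega_k\|\rho_k\|^2,\qquad \kappa_Y=\mathbb E\sum_k\omega_k\|\chi_k\|^2,$$
where
$$\omega_i=\frac1N+\sum_t|A_{it}|,\qquad \omega_t=\frac1T+\sum_{i,s}\frac{|A_{is}|}{(1+|s-t|)^2}.$$
We set $\kappa_\theta=\infty$ unless $\pi$ exists and $\pi m$ is locally Lipschitz in $\theta$. We set $\kappa_Y=\infty$ unless $m$ is locally Lipschitz in the observed outcomes.

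Since $\sum_k\omega_k\le6$, each $\kappa$ is, up to a constant, an average Fisher information per unit or period. In the following examples $A$ is nonrandom. We call $\theta$ *smooth* if the loadings and factors are independent i.i.d. samples from fixed Lipschitz densities with finite Fisher information.

1. **Strict exogeneity.** If the rule ignores outcomes, then $\kappa_Y=0$, however it depends on $\Lambda$ and $F$.
2. **Arbitrary feedback.** If the rule uses only $H_{t-1}$ and $\theta$ is smooth, then $\kappa_\theta=O(1)$. This includes stopping on a $t$-statistic and treating the worst performers. The latent variables need not be i.i.d.: a fixed array plus $h$ times a smooth perturbation has $\kappa_\theta=O(h^{-2})$.
3. **Feedback with selection on types.** Untreated units adopt, conditionally independently, with log-odds $b_{it}(H_{t-1})+c(\Lambda_i)$. If $c$ is Lipschitz and $\theta$ is smooth, then $\kappa_\theta=O(1)$ for arbitrary $b_{it}$.
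4. **Ashenfelter's dip.** With log-odds $b_{it}(\theta)+\beta Y_{i,t-1}$ and arbitrary $b_{it}$, we have $\kappa_Y=O(1+\max_t\mathbb E[\text{number of adopters at }t])$.

For the last two, note that a score of $m$ is a sum of martingale differences. Its variance is at most the expected sum of hazards times squared derivatives of the log-odds. The hazards of one unit, while it is at risk, have expected sum at most one.

### 2.3 Estimator

Let $\exp(-L(X))$ be the density of the observed cells of $X+e$, evaluated at the data with $W$ treated as fixed. Our estimator ignores the observation rule:
$$\hat C\in\arg\min\{L(X):\ \operatorname{rank}X\le r,\ \|X\|_F\le\sqrt{NT}\log n\}.$$
The norm bound ensures existence and will turn out not to bind. Write $\hat C=\hat\Lambda\hat F^\top$ with $\hat\Lambda^\top\hat\Lambda/N=I_r$. For i.i.d. normal errors this is least squares on the observed entries.

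With $\Omega=\nabla^2L(\hat C)$, the standard error is the usual one from the linearized model:
$$\hat s=\sup\{\langle A,B\rangle:\ B=U\hat F^\top+\hat\Lambda V^\top,\ \langle\Omega B,B\rangle\le1\}.\tag{1}$$
For independent errors, $\Omega$ multiplies each cell by a weight $\Omega_{it}$. Let $G_i=\sum_t\Omega_{it}\hat F_t\hat F_t^\top$, $G_t=\sum_i\Omega_{it}\hat\Lambda_i\hat\Lambda_i^\top$, $a_i=\sum_tA_{it}\hat F_t$ and $a_t=\sum_iA_{it}\hat\Lambda_i$. On the event of Theorem 1 below,
$$\hat s^2=\sum_ia_i^\top G_i^{-1}a_i+\sum_ta_t^\top G_t^{-1}a_t+O\big(1/(NT)\big).\tag{2}$$

### 2.4 Illustration

Take one unit with $Y_t=\Lambda+e_t$ and standard normal errors, observed up to a random time $\tau\ge qT$. With $\bar Y$ the observed mean, the joint density is
$$\pi(\Lambda)\,m(\Lambda,Y)\,\exp\{-\tau(\bar Y-\Lambda)^2/2\}\times(\text{a function of the residuals }Y_t-\bar Y).$$
There are two ways to change the error $\bar Y-\Lambda$. We can move $\Lambda$ and hold the data fixed, or shift all outcomes and hold $\Lambda$ and the residuals fixed. If $\pi m$ is nearly constant on the scale $T^{-1/2}$ along *either* line, the error is conditionally close to $N(0,1/\tau)$. To distort inference, a rule must resolve both $\Lambda$ and $\bar Y$ to that accuracy.

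In the factor model, a change in one loading affects every estimated factor, and the second-order terms involve all observed errors. The usual bounds on these terms rely on the independence of $W$ and $e$. We instead absorb them into the direction along which we move.

## 3 Assumptions

Fix a constant $M\ge1$.

**Assumption 2 (Errors).** The rows of $e$ are independent, and one of the following holds.

(a) The entries are independent with densities $\exp(-\nu_{it})$, where $1/M\le\nu_{it}''\le M$ and $|\nu_{it}'''|\le M$.

(b) Each row is centered Gaussian. Its covariance matrix has eigenvalues in $[1/M,M]$ and $(s,t)$ entry at most $Me^{-|s-t|/M}$ in absolute value.

Let $\delta=(q/2)^{r+1}$. We call $(\Lambda,F)$ *$M$-regular* if all rows have norm at most $M$ and
$$\sum_{i\in\mathcal N}\Lambda_i\Lambda_i^\top\succeq\frac NMI_r,\qquad \sum_{t\in\mathcal S}F_tF_t^\top\succeq\frac TMI_r\qquad\text{whenever }|\mathcal N|\ge\delta N,\ |\mathcal S|\ge\delta T.$$

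**Assumption 3 (Loadings and factors).** Almost surely $\|\Lambda_i\|,\|F_t\|\le M$, and $(\Lambda,F)$ is $M$-regular with probability at least $1-M/n$.

This is the strong factor condition, imposed on all large subsamples because the rule chooses the subsample. It does not require stationarity. It holds for i.i.d. draws from densities with bounded support, since by the uniform law of large numbers no thin slab around a hyperplane contains more than a fraction $\delta/2$ of the draws.

Below, $K$ and $c$ are positive constants that depend only on $(r,q,M)$, and we assume $\varepsilon\le c$.

## 4 Asymptotic Results

### 4.1 Consistency

Uniform consistency needs no restriction on either information.

**Theorem 1.** Under Assumptions 1–3, there is an event $\mathcal E\subset\mathcal Q$ with $P(\mathcal Q\setminus\mathcal E)\le K/n$ on which, for some invertible matrix $H$,
$$\max_i\|\hat\Lambda_i-H\Lambda_i\|+\max_t\|\hat F_t-H^{-\top}F_t\|+\max_{i,t}|\hat C_{it}-C_{it}|\le K\varepsilon .$$

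### 4.2 Asymptotic Normality

The next theorem is our main result.

**Theorem 2.** Under Assumptions 1–3, there is a standard normal variable $\zeta$, independent of $W$ and defined on an extension of the probability space, such that
$$\mathbb E\Big[\mathbf 1_{\mathcal Q}\min\big\{1,\ |\langle A,\hat C-C\rangle-\hat s\,\zeta|\big\}\Big]\le K\,\frac{\log(N+T)+\sqrt{\min(\kappa_\theta,\kappa_Y)}}{n}.$$
More precisely:

1. The bound holds with $\kappa_\theta$ for some $\zeta$ independent of $\mathcal D$. In this case $A$ may be any function of $\mathcal D$.
2. The bound holds with $\kappa_Y$ for some $\zeta$ independent of $(\theta,W)$.

The constant is the same for all rules, and the ratio $N/T$ is unrestricted. Part 2 applies to fixed loadings and factors. Part 1 treats them as random, as Xiong and Pelger do, and its probability statements average over their distribution. That distribution is never specified or estimated.

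**Corollary 1.** Suppose Assumptions 1–3 hold, $P(\mathcal Q)\to1$, $\log^2(N+T)=o(n)$ and $1/(n\hat s^2)=O_P(1)$. If $\min(\kappa_\theta,\kappa_Y)=o(n)$, then
$$\frac{\langle A,\hat C\rangle-\langle A,C\rangle}{\hat s}\xrightarrow{d}N(0,1).$$

This follows because the remainder in Theorem 2 is $o_P(n^{-1/2})$. Taking $V=0$ or $U=0$ in (1) gives $\hat s^2\ge c(\|A\hat F\|_F^2/T+\|A^\top\hat\Lambda\|_F^2/N)$ on $\mathcal E$. The condition on $\hat s$ therefore holds for entries and for averages within one unit or one period, unless the relevant loadings and factors vanish.

Part 1 has a further consequence. In Example 2 with smooth $\theta$ and $N\asymp T$, every data-dependent $A$ has $\kappa_\theta\le6\,\mathbb E\max_k\|\rho_k\|^2=o(n)$. The interval then remains valid for an entry chosen after inspecting $\mathcal D$.

## 5 Tests of Treatment Effects

Let $Y$ be the panel of untreated outcomes, so that $W_{it}=0$ marks a treated cell. The treated outcomes $Y^{(1)}_{it}$ are unrestricted. For weights supported on treated cells, define
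$$\tau=\langle A,Y^{(1)}-C\rangle,\qquad \hat\tau=\langle A,Y^{(1)}-\hat C\rangle .$$
As in Yan and Wainwright (2024), $\tau$ compares realized treated outcomes with untreated mean outcomes.

Since $\hat\tau-\tau=\langle A,C-\hat C\rangle$, the interval $\hat\tau\pm z_{1-\alpha/2}\hat s$ has asymptotic coverage $1-\alpha$ under the conditions of Corollary 1. The corresponding test has asymptotic size $\alpha$. This applies to individual effects, to time averages for one unit, and to cohort averages at one date.

The effect $\langle A,Y^{(1)}-Y\rangle$ also involves the errors in the treated cells. With i.i.d. $N(0,\sigma^2)$ errors, these are independent of $(\theta,\mathcal D)$ given $W$. One then replaces $\hat s^2$ by $\hat s^2+\sigma^2\|A\|_F^2$.

## 6 Limits of Inference

**Theorem 3.** Let $r=1$, $q=1/4$, $N=T=n$ be even, and let the errors be i.i.d. standard normal. Let $\kappa_n\to\infty$ with $\kappa_n\le n$. For large $n$ there are two models $a$ and $b$ that satisfy Assumptions 1–3 with a fixed $M$ and have the following properties.

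1. Each unit adopts treatment after period $n/2$ or never. With probability tending to one, $\mathcal Q$ holds and at least $n/4$ units adopt. In both models $\mathbb E\|\rho_k\|^2\le\kappa_n$ and $\mathbb E\|\chi_k\|^2\le\kappa_n$ for all $k$.
2. The models can be coupled so that their data are identical. With probability tending to one, for every $t>n/2$, the average of $C^a_{it}-C^b_{it}$ over treated units is at least $c\sqrt{\kappa_n}/n$.
3. If $\liminf\kappa_n/n>0$, there are no statistics $\tilde C$ and $0<\tilde s=O_P(n^{-1/2})$ such that $(\tilde C-C_{1n})/\tilde s\xrightarrow{d}N(0,1)$ in both models.

Part 3 shows that $o(n)$ in Corollary 1 cannot be replaced by any fixed multiple of $n$, whatever the estimator.

Part 2 determines the best rate for the average effect over all treated cells. If a fixed fraction of cells is treated, then (1) and Lemma 2 give $\hat s\le K\|A\|_F=O(1/n)$ on $\mathcal E$. Theorems 2 and 3 then show that, for $\log^2n\le\kappa\le n$, the minimax rate in probability over models with $\min(\kappa_\theta,\kappa_Y)\le\kappa$ is $\sqrt\kappa/n$. The estimator $\hat C$ attains it without knowing $\kappa$. Bounding both informations by $\kappa$ does not improve the rate.

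## 7 Feasible Estimation and Testing

Let $\mu\le M$ bound the eigenvalues of $\nabla^2L$. Consider the iteration that replaces $X$ by the best rank-$r$ approximation of $X-\nabla L(X)/\mu$. For i.i.d. normal errors and $\mu=\sigma^{-2}$, it fills the missing cells with $X$ and applies principal components. This is the iterated estimator in the simulations of Xiong and Pelger.

**Proposition 1.** Under Assumptions 1–3 and on $\mathcal E$, the iteration converges geometrically to $\hat C$ from any $X$ of rank at most $r$ with $\|X-C\|_F\le c\sqrt{NT}$. If the errors have mean zero, $P(\mathcal Q)\to1$ and $\varepsilon\to0$, each of the following gives such a start with probability tending to one.

1. The estimator of Xiong and Pelger, if the errors are independent, the rule uses only $(\Lambda,H_{t-1})$, and the factors are independent of $\Lambda$ and i.i.d. with a fixed positive definite second moment matrix.
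2. Under staggered adoption with any rule, loadings from principal components of the first $\lceil qT\rceil$ periods, and factors from regressions on the never-treated units.

For i.i.d. normal errors with unknown variance, $\hat C$ does not depend on $\sigma$ and $\hat s$ is proportional to it. The mean squared residual is consistent for $\sigma^2$ by Theorem 1 and the martingale law of large numbers.

The shape of the error density can also be estimated, in the spirit of Stone (1975). Let $\mathcal V$ be the class of even functions $\nu$ that satisfy Assumption 2(a). Choose $\hat\nu\in\mathcal V$ to minimize, up to $n^{-1/3}$, the Kolmogorov distance between its distribution and that of the least squares residuals.

**Proposition 2.** Suppose Assumptions 1 and 3 hold, $N\asymp T$, $P(\mathcal Q)\to1$, and the errors are i.i.d. with density $e^{-\nu}$ for an unknown $\nu\in\mathcal V$. Using $\hat\nu$ in place of $\nu$ changes $\hat s$, and uniformly all entries of $\hat C$, by $o_P(n^{-1/2})$. Hence Corollary 1 continues to hold.

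## 8 Conclusion

Normal inference on imputed values does not require the missing pattern to be independent of the factors and the errors. It can fail only if the rule is sharply sensitive to both the latent variables and the past outcomes. The smaller of two Fisher informations measures this, and it gives both the threshold for normal inference and the minimax rate for average effects. Cross-sectionally dependent errors, misspecified likelihoods and vanishing overlap are not covered and remain open.

## Appendix

**Notation.** We write $x\lesssim y$ for $x\le Ky$. For a matrix, $\|X\|$ is the operator norm, $\|X\|_1=\sum|X_{it}|$, $X^\dagger$ is the pseudoinverse, and $\circ$ is the entrywise product. For an array indexed by units, periods or cells, $|x|_1$, $|x|_2$ and $|x|_\infty$ are the mean, root mean square and maximum of the norms of its elements.

For $u=(U,V)\in\mathbb R^{N\times r}\times\mathbb R^{T\times r}$, put $|u|_p=|U|_p+|V|_p$ and use the inner product
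$$[u,u^*]=\langle U,U^*\rangle/N+\langle V,V^*\rangle/T.$$
At a base point $C^\circ=\Lambda^\circ F^{\circ\top}$, let $B(u)=UF^{\circ\top}+\Lambda^\circ V^\top$. Its range is the tangent space $\mathcal T$, and it vanishes on the rotations
$$\mathcal K=\{(\Lambda^\circ J,-F^\circ J^\top):J\in\mathbb R^{r\times r}\}.$$
"Regular" means $K$-regular. Lemmas 2–5 are deterministic and assume $\mathcal Q$.

### A.1 Proof of Theorem 1: Consistency

We use the following fact (Jaffard, 1990). If a symmetric matrix indexed by periods has eigenvalues at least $c$ and blocks $O(e^{-c|s-t|})$, then the blocks of its inverse obey a bound of the same form. Indeed, conjugation by $\operatorname{diag}(e^{\beta t})$ changes the matrix by $O(|\beta|)$ in operator norm, so the conjugated inverse is bounded for small $|\beta|$.

By this fact and Assumption 2, every Hessian of $L$, and every average $\Omega$ of Hessians, has these properties:

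- It acts on each row separately and is supported on the observed cells.
- Its eigenvalues on the observed cells lie in $[1/M,M]$.
- Its entries are $O(e^{-c|s-t|})$.

Also, $\nabla^2L(X)-\nabla^2L(X')$ is diagonal with entries at most $M|X_{it}-X'_{it}|$ in absolute value.

For such an $\Omega$ and a pair $(\Lambda^\circ,F^\circ)$, define
$$G(U,V)=\Big(\tfrac1T\,\Omega(UF^{\circ\top})F^\circ,\ \tfrac1N\,\Omega(\Lambda^\circ V^\top)^\top\Lambda^\circ\Big).$$
Suppose the pair is within a small $|\cdot|_2$ distance of a regular pair. Then $G\succeq cI$ on $\mathcal Q$. Its first component is block diagonal, and its second has blocks $O(e^{-c|s-t|})$. The same is therefore true of $G^{-1}$, which is bounded in $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.

**Lemma 1.** Given $\theta$, with probability at least $1-K(NT)^{-10}$, the matrix $E=\nabla L(C)$ satisfies $\|E\|\lesssim\sqrt{N+T}$, $|EF|_\infty\lesssim T\varepsilon$ and $|E^\top\Lambda|_\infty\lesssim N\varepsilon$, and each of its rows and columns has root mean square $O(1)$.

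*Proof.* Integrating out the unobserved cells shows that $\mathcal D$ has density $m\,e^{-L(C)}$ given $\theta$. For a fixed matrix $X$, the function $m\,e^{-L(C+X)}$ is also a density: it arises from applying the same rule to $C+X+e$. Hence $\mathbb E[e^{L(C)-L(C+X)}\mid\theta]=1$. Since $\nabla^2L\preceq MI$,
$$\mathbb E[e^{-\langle E,X\rangle}\mid\theta]\le e^{M\|X\|_F^2/2}.\tag{3}$$
So every fixed linear functional of $E$ is sub-Gaussian. Union bounds over the entries of $EF$ and $E^\top\Lambda$, and over $1/4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^T$, give the claims. ∎

**Lemma 2.** Let $(\Lambda^\circ,F^\circ)$ be regular. If $\operatorname{rank}X\le r$ and $\beta=|W\circ(X-C^\circ)|_2\le c$, then $X=(\Lambda^\circ+U)(F^\circ+V)^\top$ with $|(U,V)|_2\lesssim\beta$. In particular $|X-C^\circ|_2\lesssim\beta$. Moreover,
$$|u|_2\lesssim|B(u)|_2\lesssim|W\circ B(u)|_2\qquad\text{for }u\perp\mathcal K.\tag{4}$$

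*Proof.* Let $\beta_i$ be the root mean square of row $i$ of $W\circ(X-C^\circ)$. For a set $\mathcal S$ of periods, let $\mathcal N(\mathcal S)$ be the units observed in at least $q|\mathcal S|/2$ of them. Each period has at least $qN$ observed units, so $|\mathcal N(\mathcal S)|\ge qN/2$.

*Step 1: Anchor units.* Start with the set $\mathcal S_0$ of all periods and choose $i_1,\dots,i_r$ in turn. At most $qN/4$ units have $\beta_i^2>4\beta^2/q$. So at least $qN/4\ge\delta N$ units of $\mathcal N(\mathcal S_{l-1})$ have $\beta_i\lesssim\beta$. By regularity one of them, $i_l$, has a loading at distance at least $c$ from the span of those already chosen. Let $\mathcal S_l$ be the periods of $\mathcal S_{l-1}$ in which $i_l$ is observed.

With $I=\{i_1,\dots,i_r\}$, we have $\|(\Lambda_I^\circ)^{-1}\|\lesssim1$ and $|\mathcal S_r|\ge(q/2)^rT$. Put $\tilde F^\top=(\Lambda^\circ_I)^{-1}X_I$ and $V=\tilde F-F^\circ$. Then $\sum_{t\in\mathcal S_r}\|V_t\|^2\lesssim T\beta^2$, so $\tilde F$ has rank $r$ by regularity. Hence $X=(\Lambda^\circ+U)\tilde F^\top$ for some $U$.

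*Step 2: Propagation.* Call a set of periods controlled if $\sum\|V_t\|^2\lesssim T\beta^2$ over it, and a set of units controlled if $\sum\|U_i\|^2\lesssim N\beta^2$ over it.

Suppose unit $i$ is observed in at least $\delta T$ periods of a controlled set. On these periods the Gram matrix of $\tilde F$ is at least $cT$, and $(X-C^\circ)_{it}=U_i^\top\tilde F_t+\Lambda_i^{\circ\top}V_t$. Thus $\|U_i\|\lesssim\beta_i+\beta$, and all such units together form a controlled set. The same holds with units and periods exchanged. We apply this four times.

- The set $\mathcal N=\mathcal N(\mathcal S_r)$ is controlled.
- So is the set $\mathcal S'$ of periods in which at least $q|\mathcal N|/2\ge\delta N$ units of $\mathcal N$ are observed.
- Every unit $i$ has $\sum_tW_{it}\sum_{j\in\mathcal N}W_{jt}\ge qT|\mathcal N|$, so it is observed in at least $qT/2$ periods of $\mathcal S'$. Hence the set of all units is controlled.
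- Therefore the set of all periods is controlled.

*Step 3: Tangent directions.* Apply the first claim to $(\Lambda^\circ+hU)(F^\circ+hV)^\top$ and let $h\to0$. This gives the second inequality of (4). If $u\perp\mathcal K$, then $\Lambda^{\circ\top}U/N=V^\top F^\circ/T$, so $\langle UF^{\circ\top},\Lambda^\circ V^\top\rangle=(T/N)\|\Lambda^{\circ\top}U\|_F^2\ge0$. This gives the first. ∎

**Lemma 3.** Let $(\Lambda^\circ,F^\circ)$ be regular, $E=\nabla L(C^\circ)$ and $\eta\le c$. Suppose that
$$\|E\|\le\sqrt{NT}/\log^2n,\qquad |EF^\circ|_\infty\le T\eta,\qquad |E^\top\Lambda^\circ|_\infty\le N\eta,$$
and that the rows and columns of $E$ have root mean square $O(1)$. Then:

1. $\hat C=\tilde\Lambda\tilde F^\top$ with $|(\tilde\Lambda-\Lambda^\circ,\tilde F-F^\circ)|_\infty\lesssim\eta$, $\nabla L(\hat C)\tilde F=0$ and $\nabla L(\hat C)^\top\tilde\Lambda=0$.
2. The minimizer $Z$ of $L(C^\circ+Z)$ over $\mathcal T$ satisfies $|Z|_\infty\lesssim\eta$.

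*Proof.* Let $\Delta=\hat C-C^\circ$. Optimality and convexity give $\|W\circ\Delta\|_F^2\lesssim|\langle E,\Delta\rangle|$. As $\Delta$ has rank at most $2r$ and $|\Delta|_2\lesssim\log n$, this implies $|W\circ\Delta|_2^2\lesssim1/\log n$.

Lemma 2 now gives $\tilde\Lambda=\Lambda^\circ+U$ and $\tilde F=F^\circ+V$, with $\Delta=B(u)+UV^\top$ and
$$|u|_2^2\lesssim|\langle E,\Delta\rangle|/(NT)\lesssim\eta|u|_2+|u|_2^2/\log^2n .$$
So $|u|_2\lesssim\eta$. The norm constraint is slack, and the first-order conditions hold.

Write $\nabla L(\hat C)=E+\Omega\Delta$ with an averaged Hessian, and let $\tilde G$ be the operator $G$ at $(\tilde\Lambda,\tilde F)$. Since $\Delta=U\tilde F^\top+\Lambda^\circ V^\top=\tilde\Lambda V^\top+UF^{\circ\top}$, the first-order conditions read
$$\tilde Gu=-\Big(\tfrac1T\{E+\Omega(\Lambda^\circ V^\top)\}\tilde F,\ \tfrac1N\{E+\Omega(UF^{\circ\top})\}^\top\tilde\Lambda\Big).$$
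By Cauchy–Schwarz, every row on the right is $O(\eta+|u|_2)$. Hence $|u|_\infty\lesssim\eta$.

For part 2, write $Z=B(u)$ with $u\perp\mathcal K$. Repeat the argument with (4) in place of the first claim of Lemma 2, and with $(\Lambda^\circ,F^\circ)$ in place of $(\tilde\Lambda,\tilde F)$. ∎

Let $\mathcal E$ be the event that $\mathcal Q$ holds, $\theta$ is $M$-regular and the bounds of Lemma 1 hold. Theorem 1 follows from Lemma 3 at $(\Lambda,F)$ with $\eta=K\varepsilon$, because normalizing $\tilde\Lambda$ uses a matrix with bounded norm and bounded inverse. ∎

### A.2 Proof of Theorem 2: Asymptotic Distribution

Call $(L,\Lambda^\circ,F^\circ)$ *admissible* if $\mathcal Q$ holds, the pair is regular, and $R=-\nabla L(C^\circ)$ satisfies
$$RF^\circ=0,\qquad R^\top\Lambda^\circ=0,\qquad \|R\|\le K\varepsilon\sqrt{NT},$$
with all rows and columns of $R$ of root mean square at most $K$. For an admissible triple, let $\Omega=\nabla^2L(C^\circ)$ and let $s$ be the quantity (1) computed at this point.

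**Lemma 4.** For an admissible triple there is $u=(U,V)$ such that, with $B=B(u)$ and $v=\langle A,B\rangle$:

1. $\langle\Omega B,B(u^*)\rangle-\langle R,UV^{*\top}+U^*V^\top\rangle=\langle A,B(u^*)\rangle$ for all $u^*$.
2. $|u|_1\lesssim1/(NT)$ and $\|B\|_1\lesssim1$. For all $z_k\ge0$, $\ \sum_k\|u_k\|z_k\lesssim n^{-1}(\sum_k\omega_kz_k^2)^{1/2}$.
3. $|u|_\infty^2\lesssim v/n$ and $v\lesssim1/n$. Both $v$ and $\langle\Omega B,B\rangle$ equal $(1+O(\varepsilon))s^2$.

*Proof.* The equation in part 1 is $(G+S)u=a$, where $a=(AF^\circ/T,\ A^\top\Lambda^\circ/N)$ and
$$S(U,V)=\Big(\tfrac1T\{\Omega(\Lambda^\circ V^\top)F^\circ-RV\},\ \tfrac1N\{\Omega(UF^{\circ\top})^\top\Lambda^\circ-R^\top U\}\Big).$$
The operator $G+S$ is self-adjoint and vanishes on $\mathcal K$, and $a\perp\mathcal K$. By (4) and the bound on $\|R\|$, every $u\perp\mathcal K$ satisfies
$$NT\,[(G+S)u,u]=(1+O(\varepsilon))\langle\Omega B(u),B(u)\rangle\gtrsim NT|u|_2^2\gtrsim n|u|_\infty^2 .\tag{5}$$
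So there is a unique solution $u\perp\mathcal K$. For it, the left side of (5) equals $v$. Also $\sqrt v$ is the maximum of $\langle A,B(u^*)\rangle$ over the unit ball of this quadratic form. Together with $v\lesssim|u|_\infty$, this proves part 3.

The operator $S$ averages against a kernel whose $(i,t)$ block is $O(1+|R_{it}|)$. Minkowski's inequality gives $|Sx|_2\lesssim|x|_1$. The projection $\Pi$ onto $\mathcal K$ obeys the same bound, since $\mathcal K$ has an orthonormal basis with bounded rows.

Put $u^0=G^{-1}a$. Then $|u^0|_1\lesssim|a|_1\lesssim1/(NT)$ and $\|u^0_k\|\lesssim\omega_k/n$. The difference
$$w=u-u^0=-\Pi u^0-(G+S)^\dagger Su^0$$
has $|w|_2\lesssim1/(NT)$. Part 2 follows by Cauchy–Schwarz, using $\omega_i\ge1/N$ and $\omega_t\ge1/T$ for the contribution of $w$. ∎

The same argument applies with $R$ replaced by zero. Then $v=s^2$ and the kernel of $S$ is bounded, so $Gw=-Su$ gives $|w|_\infty\lesssim1/(NT)$. Thus $s^2=NT[a,G^{-1}a]+O(1/(NT))$, which is (2).

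**Lemma 5.** For an admissible triple, let $u$ be as in Lemma 4. Let $X$ have rank at most $r$, with $\Delta=X-C^\circ$ and $d=|\Delta|_\infty\lesssim1$. Define
$$\dot X=U\Lambda^{\circ\dagger}X+X(VF^{\circ\dagger})^\top .$$
Then $\|\dot X-B\|_1\lesssim d$, $\ |\dot X-B|_\infty\lesssim d\sqrt{v/n}$, and
$$\langle\nabla L(X),\dot X\rangle=\langle A,\Delta\rangle+O(d^2).$$

*Proof.* Put $x=\Delta(F^{\circ\dagger})^\top$, $y=(\Lambda^{\circ\dagger}\Delta)^\top$ and $J=\Lambda^{\circ\dagger}x$. All their rows are $O(d)$. We have $\dot X=B+Uy^\top+xV^\top$, so Lemma 4 gives the first two bounds.

Let $u^*=(x-\Lambda^\circ J,\ y)$. Then $B(u^*)$ is the orthogonal projection of $\Delta$ onto $\mathcal T$. Put $\Delta^\perp=\Delta-B(u^*)$. If $d\le c$, then $I+J$ is invertible, and the rank condition gives $X=(\Lambda^\circ+x)(I+J)^{-1}(F^\circ+y)^\top$. Projecting on both sides,
$$\Delta^\perp=(x-\Lambda^\circ J)(I+J)^{-1}(y-F^\circ J^\top)^\top .$$
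So $|\Delta^\perp|_\infty\lesssim d^2$. For $d>c$ this bound is immediate.

Next, $\nabla L(X)=-R+\Omega\Delta+O(d^2)$ entrywise, and $\langle R,B\rangle=0$. Therefore
$$\langle\nabla L(X),\dot X\rangle=\langle\Omega B,\Delta\rangle-\langle R,Uy^\top+xV^\top\rangle+O(d^2).$$
Replacing $\Delta$ by $B(u^*)$ costs $O(d^2)$, because $\|\Omega B\|_1\lesssim1$. Replacing $x$ by $x-\Lambda^\circ J$ costs nothing, because $R^\top\Lambda^\circ=0$. By Lemma 4.1, the result is $\langle A,B(u^*)\rangle+O(d^2)=\langle A,\Delta\rangle+O(d^2)$. ∎

**Lemma 6.** Let $\mathcal F$ be a $\sigma$-field, $\mathcal G\in\mathcal F$, and let $v\ge0$ be $\mathcal F$-measurable. Suppose that on $\mathcal G$ the conditional law of the integrable variables $(\xi,\alpha,\beta)$ satisfies
$$\mathbb E[(v+\sqrt v\beta)\varphi'(\xi)-(\xi+\alpha)\varphi(\xi)\mid\mathcal F]=0$$
for all bounded $C^1$ functions $\varphi$ with bounded derivative. Then there is a standard normal $\zeta$, independent of $\mathcal F$, with
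$$\mathbb E\,\mathbf 1_{\mathcal G}|\xi-\sqrt v\zeta|\le\mathbb E\,\mathbf 1_{\mathcal G}(2|\alpha|+|\beta|).$$

*Proof.* Let $v>0$ and let $h$ be 1-Lipschitz. Stein's equation $v\varphi'(x)-x\varphi(x)=h(x)-\mathbb Eh(N(0,v))$ has a solution with $|\varphi|\le2$ and $|\varphi'|\le v^{-1/2}$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, rescaled). So the conditional law of $\xi$ is within Wasserstein distance $\mathbb E[2|\alpha|+|\beta|\mid\mathcal F]$ of $N(0,v)$. For $v=0$, let $\varphi$ approach the sign function.

The conditional quantile coupling attains this distance. Off $\mathcal G$, take a fresh normal variable. ∎

**Proof of part 1: moving the latent variables.** Let $\mathcal G$ be the event that $(L,\hat\Lambda,\hat F)$ is admissible. It is determined by $\mathcal D$, and it contains $\mathcal E$ by Lemmas 1 and 3. Work on $\mathcal G$, conditionally on $\mathcal D$, so that $u$ from Lemma 4 is a constant.

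The conditional density of $\theta$ is proportional to $\pi m\,e^{-L(\Lambda F^\top)}$, which is Lipschitz with compact support. Consider the linear vector field
$$\dot\Lambda=U\hat\Lambda^\dagger\Lambda,\qquad \dot F=V\hat F^\dagger F .$$
It moves $C$ in the direction $\dot C$ of Lemma 5, whatever the rotation between $\theta$ and $(\hat\Lambda,\hat F)$. Its divergence is
$$D=r\operatorname{tr}(\hat\Lambda^\dagger U)+r\operatorname{tr}(\hat F^\dagger V)=O(1/(NT)).$$
Since $\hat\Lambda^\dagger\Lambda$ and $\hat F^\dagger F$ are bounded, the derivative $\Psi$ of $\log(\pi m)$ along the field satisfies
$$|\Psi|\lesssim\sum_k\|u_k\|\|\rho_k\|\lesssim n^{-1}\Big(\sum_k\omega_k\|\rho_k\|^2\Big)^{1/2}.$$

Let $\xi=\langle A,C-\hat C\rangle$ and $d=|C-\hat C|_\infty$. Integration by parts gives
$$\mathbb E\big[\varphi'(\xi)\langle A,\dot C\rangle-\varphi(\xi)\{\langle\nabla L(C),\dot C\rangle-\Psi-D\}\mid\mathcal D\big]=0 .$$
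On $\mathcal G$ we have $d\lesssim1$. By Lemma 5, the hypothesis of Lemma 6 holds with $|\alpha|\lesssim d^2+|\Psi|+1/(NT)$ and $|\beta|\lesssim d/\sqrt n$.

Theorem 1 gives $\mathbb E\,\mathbf 1_{\mathcal G}d^2\lesssim\varepsilon^2$. Hence
$$\mathbb E\,\mathbf 1_{\mathcal G}|\xi-\sqrt v\zeta|\lesssim\varepsilon^2+\sqrt{\kappa_\theta}/n .$$
Finally, $|\sqrt v-\hat s|\lesssim\varepsilon/\sqrt n\lesssim\varepsilon^2$ and $P(\mathcal Q\setminus\mathcal G)\lesssim1/n$. Replacing $\zeta$ by $-\zeta$ proves part 1. ∎

**Proof of part 2: moving the outcomes.** Work on the event that $\mathcal Q$ holds and $\theta$ is $M$-regular, and let $\mathcal T$ be the tangent space at $\theta$.

*Step 1: Conditioning.* By (4), the map $Z\mapsto W\circ Z$ is injective on $\mathcal T$, and $L(C+Z)$ has a unique minimizer $Z\in\mathcal T$. Put $Y^\circ=W\circ(Y-Z)$. The loss for the data $Y^\circ$ is $L^\circ(X)=L(X+Z)$, and the true $C$ satisfies its first-order conditions.

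The array $Y^\circ$ is constant on each coset of $W\circ\mathcal T$ and identifies that coset. Given $\mathcal F=\sigma(\theta,W,Y^\circ)$, the density of $Z$ on $\mathcal T$ is therefore proportional to
$$m(\theta,\ Y^\circ+W\circ Z,\ W)\,\exp\{-L^\circ(C-Z)\}.\tag{6}$$

Let $\mathcal G\in\mathcal F$ be the event that, in addition, $(L^\circ,\Lambda,F)$ is admissible. On $\mathcal E$, Lemma 3.2 gives $|Z|_\infty\lesssim\varepsilon$, so $\mathcal E\subset\mathcal G$. On all of $\mathcal G$, (4) gives $\|Z\|_F\lesssim\|\nabla L(C)\|_F$, whose fourth moment is $O((NT)^2)$ by (3). Since $P(\mathcal G\setminus\mathcal E)\lesssim(NT)^{-10}$, we get $\mathbb E\,\mathbf 1_{\mathcal G}|Z|_\infty^2\lesssim\varepsilon^2$.

*Step 2: The linear term is normal.* Let $\Omega$, $u$, $B$ and $s$ belong to the triple $(L^\circ,\Lambda,F)$. They are $\mathcal F$-measurable. Put $\xi=\langle\Omega B,Z\rangle$ and $v^\circ=\langle\Omega B,B\rangle$.

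Differentiate in $Z$ along the constant direction $B$:

- The derivative of $\xi$ is $v^\circ$.
- The derivative of $L^\circ(C-Z)$ is $\xi+O(|Z|_\infty^2)$, because $\langle R,B\rangle=0$ and $\|B\|_1\lesssim1$.
- The derivative of $\log m$ is $\sum_ku_k^\top\chi_k$.

The density (6) has Gaussian tails, so we may integrate by parts. Lemmas 4.2 and 6 give a $\zeta$ independent of $\mathcal F$ with
$$\mathbb E\,\mathbf 1_{\mathcal G}|\xi-\sqrt{v^\circ}\zeta|\lesssim\varepsilon^2+\sqrt{\kappa_Y}/n .$$

*Step 3: The estimation error is close to the linear term.* On $\mathcal E$, apply Lemma 5 to $(L^\circ,\Lambda,F)$ with $X=\hat C$. The direction $\dot X$ is tangent at $\hat C$, so $\langle\nabla L(\hat C),\dot X\rangle=0$. Entrywise,
$$\nabla L(\hat C)=\nabla L^\circ(\hat C-Z)=\nabla L^\circ(\hat C)-\Omega Z+O(\varepsilon^2).$$
Consequently $\langle A,\hat C-C\rangle=\langle\Omega Z,\dot X\rangle+O(\varepsilon^2)=\xi+O(\varepsilon^2)$.

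*Step 4: The standard error.* Lemma 4.3 gives $|\sqrt{v^\circ}-s|\lesssim\varepsilon^2$. On $\mathcal E$, compute $\hat s$ from the factorization of $\hat C$ that is within $K\varepsilon$ of $(\Lambda,F)$. The two Hessians differ by $O(\varepsilon)$ in operator norm.

Take $u^*\perp\mathcal K$ with $\langle\Omega B(u^*),B(u^*)\rangle=1$ at either base point. By (5), $NT|u^*|_2^2\lesssim1$ and $|u^*|_\infty\lesssim n^{-1/2}$. Moving to the other base point changes the quadratic form by $O(\varepsilon)$ and $\langle A,B(u^*)\rangle$ by $O(\varepsilon/\sqrt n)$. Hence $|s-\hat s|\lesssim\varepsilon/\sqrt n\lesssim\varepsilon^2$. Steps 2–4 and $P(\mathcal Q\setminus\mathcal E)\lesssim1/n$ prove part 2. ∎

### A.3 Proof of Theorem 3: Lower Bound

*Step 1: The two models.* Let $p(\lambda)\propto(\lambda-1)^2(3/2-\lambda)^2$ on $[1,3/2]$. This density is Lipschitz and has finite Fisher information. Put $\eta=c_0\sqrt{\kappa_n}/n$ for a small constant $c_0$, and $\gamma=1+\eta$.

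In both models, $\Lambda_i$ and $F^*_t$ are i.i.d. with density $p$, and $F_t=F_t^*$ for $t\le n/2$. For $t>n/2$, model $a$ has $F_t=F_t^*$ and model $b$ has $F_t=F_t^*/\gamma$. Put $\lambda_i=\Lambda_i$ in model $a$ and $\lambda_i=\Lambda_i/\gamma$ in model $b$. In both, $C_{it}=\lambda_iF^*_t$ for $t>n/2$.

Condition on $F^*$, and let $y$ be a unit's first $n/2$ outcomes. With $\phi$ the standard normal density, the densities of $(\lambda_i,y)$ are
$$f_a(\lambda,y)=p(\lambda)\prod_{t\le n/2}\phi(y_t-\lambda F_t),\qquad f_b(\lambda,y)=\gamma f_a(\gamma\lambda,y).$$
Units stay untreated independently, with probability $f_b/(f_a+f_b)$ in model $a$ and $f_a/(f_a+f_b)$ in model $b$. This is the acceptance rule of Barker (1965).

*Step 2: Identical data.* In both models, untreated units have the sub-density $f_af_b/(f_a+f_b)$. The marginal law of $y$ is also the same. So we can couple the models with the same $F^*$, the same early outcomes, the same treated set, and the same $\lambda_i$ and later outcomes for untreated units. Treated outcomes are unrestricted and can be set equal.

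The probability of staying untreated is at most $1/2$. By Cauchy–Schwarz it is at least
$$\tfrac12\Big(\int\sqrt{f_af_b}\Big)^2\ge\tfrac12e^{-n\eta^2}(1-o(1))>\tfrac13 .$$
The law of large numbers gives the claims about $\mathcal Q$ and the number of adopters.

*Step 3: Information.* The function $\pi m$ is locally Lipschitz in $\theta$ because $(x,x')\mapsto xx'/(x+x')$ is Lipschitz on the positive quadrant, and $m$ is smooth in the outcomes. Let $\Gamma=\sum_{t\le n/2}F_t^2$ and $\hat\lambda=\sum_{t\le n/2}F_ty_t/\Gamma$. The log-odds of staying untreated are $\pm h$, where
$$h=\log\frac{f_b}{f_a}=\log\frac{\gamma p(\gamma\lambda)}{p(\lambda)}+\eta\Gamma\lambda\hat\lambda-\frac{\gamma^2-1}2\Gamma\lambda^2 .$$
Each unit contributes a conditionally independent, centered term to a score of $m$. Its variance is at most $\int\min(f_a,f_b)(\partial h)^2$.

The first term of $h$ contributes $O(1)$, by the finite information of $p$. The other terms have derivatives of $L^2$ size $O(n\eta)$ in a unit direction and $O(\eta)$ in a period direction. This holds for both $\rho$ and $\chi$. Including the score of $\pi$, all informations are $O(1+n^2\eta^2)$. This is at most $\kappa_n$ for small $c_0$ and large $n$, which proves part 1.

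*Step 4: Average effects.* In each model $\sum_i(\Lambda_i-\hat\lambda_i)=O_P(1)$, and the $\hat\lambda_i$ are common to the two models. Untreated units have $\lambda_i^a=\lambda_i^b$. Therefore
$$\sum_{i\text{ treated}}(\lambda_i^a-\lambda_i^b)=\sum_i(\Lambda^a_i-\Lambda_i^b/\gamma)=(1-1/\gamma)\sum_i\Lambda_i^b+O_P(1)\ge\frac{n\eta}2-O_P(1).$$
Since $n\eta\to\infty$ and $F_t^*\ge1$, part 2 follows.

*Step 5: A single entry.* The ratio $p(\gamma\lambda)/p(\lambda)$ is nonincreasing. The remaining terms of $h$ have derivative $\eta\Gamma\{\hat\lambda-(1+\gamma)\lambda\}$, which is negative on the supports when $\hat\lambda<1.8$. This event has probability tending to one.

Treated units have sub-densities $f_a^2/(f_a+f_b)$ and $f_b^2/(f_a+f_b)$, with ratio $e^{2h}$. We couple their $\lambda_i$ by conditional quantiles. The monotone likelihood ratio then gives $\lambda_1^a\ge\lambda_1^b$ with probability tending to one.

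Now let $\kappa_n\asymp n$. Then $\mathbb E(\lambda_1^a-\lambda_1^b)\ge\eta/2$ and $\mathbb E(\lambda_1^a-\lambda_1^b)^2=O(\eta^2+1/n)=O(\eta^2)$. By Cauchy–Schwarz, $P(\lambda^a_1-\lambda_1^b\ge\eta/4)$ is bounded away from zero.

Let $t^a$ and $t^b$ be the statistics of part 3 under the coupling. Then $t^b\ge t^a$ with probability tending to one, and $t^b-t^a$ exceeds a positive constant with probability bounded away from zero. If both converged to $N(0,1)$, then $\mathbb E[\Phi(t^b)-\Phi(t^a)]\to0$, where $\Phi$ is the normal distribution function. By tightness, this contradicts the previous sentence. ∎

### A.4 Proof of Proposition 1: Computation

On $\mathcal E$, let $R=-\nabla L(\hat C)$. With an averaged Hessian $\Omega$,
$$X-\nabla L(X)/\mu=\hat C+R/\mu+P,\qquad P=(I-\Omega/\mu)(X-\hat C).$$
Lemma 2 at $\hat C$ gives
$$\|P\|_F^2\le\|X-\hat C\|_F^2-M^{-2}\|W\circ(X-\hat C)\|_F^2\le(1-c_1)^2\|X-\hat C\|_F^2$$
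for a constant $c_1>0$. Let $X'$ be the next iterate, $\Delta=X'-\hat C$, and $R'=R/\mu+P-\Delta$ the discarded part. Then
$$\|\Delta\|_F^2=\langle P,\Delta\rangle+\langle R/\mu,\Delta\rangle-\langle R',\Delta\rangle.$$

The matrix $R$ is orthogonal to the row and column spaces of $\hat C$, and $R'$ to those of $X'$. Hence $\langle R,\Delta\rangle=\langle R,\Delta X'^\dagger\Delta\rangle$ and $\langle R',\Delta\rangle=-\langle R',\Delta\hat C^\dagger\Delta\rangle$. By Weyl's inequality, both terms are $O(\varepsilon+|X-\hat C|_2)\|\Delta\|_F^2$. In a small enough neighborhood, $\|\Delta\|_F\le(1-c_1/2)\|X-\hat C\|_F$.

For the first starting value, let $\tilde\Sigma_{ij}$ be the average of $Y_{it}Y_{jt}$ over jointly observed periods, and $\Sigma_F=\mathbb EF_tF_t^\top$. For $i\ne j$, the difference $\tilde\Sigma_{ij}-\Lambda_i^\top\Sigma_F\Lambda_j$ is a martingale sum of variance $O(T)$, divided on $\mathcal Q$ by at least $qT$. The diagonal entries have bounded mean square there. So $\|\tilde\Sigma-\Lambda\Sigma_F\Lambda^\top\|_F=o_P(N)$.

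For the second, $\mathcal Q$ implies that the first $\lceil qT\rceil$ periods and at least $qN$ units are fully observed. Every submatrix of $e$ has norm at most $\|e\|=O_P(\sqrt{N+T})$.

In both cases the Davis–Kahan theorem gives loadings with $|\tilde\Lambda-\Lambda|_2=o_P(1)$ after rotation. Let $\bar W$ mark the cells used in the regressions. Regularity gives
$$|\tilde F-F|_2\lesssim\|\bar W\circ e\|/\sqrt{NT}+|\tilde\Lambda-\Lambda|_2=o_P(1).$$
Here, in the first case, $W\circ e$ is a sub-Gaussian martingale difference array, so it satisfies (3) with another constant and hence the bounds of Lemma 1. ∎

### A.5 Proof of Proposition 2: Estimated Error Density

*Step 1: The estimated score.* As just noted, $W\circ e$ satisfies the bounds of Lemma 1. By Lemma 3 for the quadratic loss, the least squares residuals are uniformly within $O_P(\varepsilon)$ of the errors. By Azuma's inequality on a grid, the empirical distribution of the observed errors is within $O_P(\varepsilon)$ of the true one. So the distribution functions given by $\hat\nu$ and $\nu$ differ by $O_P(n^{-1/3})$.

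Their fourth derivatives are bounded. The Landau–Kolmogorov inequality $\|h^{(j)}\|_\infty\lesssim\|h\|_\infty^{1-j/4}\|h^{(4)}\|_\infty^{j/4}$ shows that their first three derivatives differ by $O_P(n^{-1/12})$.

Let $b^2=\log n/(100M)$. On $[-b,b]$ both densities are at least $cn^{-1/200}$. So, with probability tending to one, the odd function $g=\hat\nu'-\nu'$ satisfies
$$|g'(x)|\lesssim n^{-1/20}+\mathbf 1\{|x|>b\}.\tag{7}$$
Since $P(|e_{it}|>b-1)\lesssim n^{-c}$, all rows and columns of the array $|g(e_{it})|+\sup_{|x-e_{it}|\le1}|g'(x)|$ have root mean square $O_P(n^{-c})$, uniformly.

*Step 2: Row and column sums.* By symmetry, $g(e_{it})=\int g'(x)\{\mathbf 1(e_{it}>x)-P(e_{it}>x)\}\,dx$. Hence $\sum_tW_{it}g(e_{it})F_t=\int g'(x)S_i(x)\,dx$, where
$$S_i(x)=\sum_tW_{it}\{\mathbf 1(e_{it}>x)-P(e_{it}>x)\}F_t$$
is a martingale sum that does not involve $\hat\nu$.

Let $\psi(x)=P(|e_{it}|>|x|)\le2e^{-cx^2}$. For fixed $j\ge2$, Rosenthal's inequality for martingales gives $\mathbb E\|S_i(x)\|^j=O\big((n\psi(x))^{j/2}+n\psi(x)\big)$. Taking $j$ large and using (7),
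$$\max_i\Big\|\sum_tW_{it}g(e_{it})F_t\Big\|=O_P(n^{1/2-c}).$$
The same bound holds for columns.

*Step 3: Comparison.* Let $\hat C=\tilde\Lambda\tilde F^\top$ be the estimator based on $\nu$, factored as in Lemma 3, and let $\hat e=Y-\hat C$. The gradient of the estimated loss at $\hat C$ is $\nabla L(\hat C)-W\circ g(\hat e)$. The first term annihilates $\tilde F$ and $\tilde\Lambda$.

By Step 1, replacing $(e,F,\Lambda)$ with $(\hat e,\tilde F,\tilde\Lambda)$ in Step 2 costs $O_P(\varepsilon n^{1-c})$. Also $\|W\circ g(\hat e)\|_F=O_P(n^{1-c})$. So Lemma 3 applies to the estimated loss at the base point $\hat C$, with $\eta=n^{-1/2-c'}$ for some $c'>0$. The two estimators therefore differ by $o_P(n^{-1/2})$ in every cell.

Finally, the matrices $G_i$ and $G_t$ change by a relative $o_P(1)$, uniformly. By (2), $\hat s^2$ changes by $o_P(1/n)$. ∎

## References

Arkhangelsky, D., and D. Hirshberg (2023): "Large-Sample Properties of the Synthetic Control Method under Selection on Unobservables," arXiv:2311.13575.

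Ashenfelter, O. (1978): "Estimating the Effect of Training Programs on Earnings," *Review of Economics and Statistics*, 60, 47–57.

Athey, S., M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi (2021): "Matrix Completion Methods for Causal Panel Data Models," *Journal of the American Statistical Association*, 116, 1716–1730.

Bai, J., and S. Ng (2021): "Matrix Completion, Counterfactuals, and Factor Analysis of Missing Data," *Journal of the American Statistical Association*, 116, 1746–1763.

Barker, A. A. (1965): "Monte Carlo Calculations of the Radial Distribution Functions for a Proton-Electron Plasma," *Australian Journal of Physics*, 18, 119–133.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011): *Normal Approximation by Stein's Method*. Springer.

Czarnowske, D., and A. Stammann (2026): "Inference for Fixed Effects Estimators when Panels are Unbalanced," arXiv:2607.10246.

Du, K., Y. Nair, and L. Janson (2025): "Bernstein-von Mises for Adaptively Collected Data," arXiv:2511.06639.

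Dwivedi, R., K. Tian, S. Tomkins, P. Klasnja, S. Murphy, and D. Shah (2022): "Counterfactual Inference in Sequential Experiments," arXiv:2202.06891.

Fisher, R. A. (1934): "Two New Properties of Mathematical Likelihood," *Proceedings of the Royal Society A*, 144, 285–307.

Huang, C., and Y. Gu (2026): "From Good Starts to Optimal Inference: Generalized Latent Factor Models with Missing Data," arXiv:2609.11740.

Jaffard, S. (1990): "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Annales de l'Institut Henri Poincaré C*, 7, 461–476.

Jin, S., K. Miao, and L. Su (2021): "On Factor Models with Random Missing: EM Estimation, Inference, and Cross Validation," *Journal of Econometrics*, 222, 745–777.

Lai, T. L., and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

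Lei, L., and B. Ross (2023): "Estimating Counterfactual Matrix Means with Short Panel Data," arXiv:2312.07520.

Rubin, D. B. (1976): "Inference and Missing Data," *Biometrika*, 63, 581–592.

Stone, C. J. (1975): "Adaptive Maximum Likelihood Estimators of a Location Parameter," *Annals of Statistics*, 3, 267–284.

Su, L., and F. Wang (2025): "Inference for Large Dimensional Factor Models under General Missing Data Patterns," *Journal of Econometrics*.

Wang, Y., and Y. Xu (2026): "Design-Robust Estimators for Causal Panel Analysis," arXiv:2612.19704.

Woodroofe, M. (1989): "Very Weak Expansions for Sequentially Designed Experiments: Linear Models," *Annals of Statistics*, 17, 1087–1102.

Xiong, R., and M. Pelger (2023): "Large Dimensional Latent Factor Modeling with Missing Observations and Applications to Causal Inference," *Journal of Econometrics*, 233, 271–301; arXiv:1910.08273.

Yan, Y., and M. J. Wainwright (2024): "Entrywise Inference for Missing Panel Data: A Simple and Instance-Optimal Approach," arXiv:2401.13665.

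Zhang, W. (2026): "Causal Inference under Dynamic Selection and Latent Heterogeneity," arXiv:2609.17170.
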